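# How Many Martingale Difference Covariates Can Be Screened? A Sharp Limit for Scale-Invariant Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The One Covariate at a Time Multiple Testing (OCMT) procedure of Chudik, Kapetanios and Pesaran does not depend on the units of the covariates. Its theory covers martingale difference covariates whose number, $n$, is polynomial in the sample size, $T$. We determine how large $n$ can be. We assume constant conditional covariances, a fixed number of signals with fixed nonzero net effects, and marginal tails dominated by a reference law with more than two moments. This law determines an explicit sequence $L_T$, asymptotic to $\sqrt T$ for Gaussian tails and to $(q/2-1)\ln T$ for tail index $q$. If $\ln n\le(1-\varepsilon)L_T$, OCMT with a larger critical value selects a pseudo-true model. If $\ln n\ge(1+\varepsilon)L_T$, there is a stationary design with uncorrelated covariates in which no scale-invariant rule does so. The limit disappears if the noise variables are serially independent, have known units, or are fully independent of the signals. In the last case, for tails of exponential type with exponent at least one, $L_T$ is still the exact limit for the original Bonferroni critical values.

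## 1 Introduction

Choosing a few regressors from a long list is a routine step in empirical work, and it is natural to ask how long the list may be. With independent observations, strong signals and light tails, correlation screening in the manner of Fan and Lv (2008) allows $\ln n=T^\gamma$ for any $\gamma<1$. Economic data are rarely independent over time. A common response is to assume martingale differences instead, in the expectation that little is lost.

The OCMT procedure of Chudik, Kapetanios, and Pesaran (2016), hereafter CKP, is a leading example. It retains the covariates whose individual $t$-ratios exceed a Bonferroni critical value, so it is unaffected by units of measurement. Its theory requires martingale differences with non-random conditional covariances, and it restricts only the marginal tails. CKP establish selection of a pseudo-true model under exponential tails and $n=O(T^\kappa)$. The published version, Chudik, Kapetanios, and Pesaran (2018), also takes $n$ to be polynomial in $T$. Later developments include Chudik, Pesaran, and Sharifvaghefi (2024) and Kapetanios, Sarafidis, and Ventouri (2026).

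Marginal tail bounds are known to give weaker control of martingales than of independent sums. Lesigne and Volný (2001) and Fan, Grama, and Liu (2012) show that, with tails $\exp(-\alpha^s)$, large deviations of a sum can have probability $\exp(-CT^{s/(s+2)})$. The same exponent appears, with an unspecified constant, in CKP's Lemmas 13 and 14 on sample variances. Su and Sun (2026) separate martingales from independent data in the high-dimensional central limit theorem. None of these results shows that variable selection becomes impossible. For instance, the example of Fan, Grama, and Liu multiplies independent signs by a random scale, which cancels from a $t$-ratio.

The present paper finds the exact limit, to first order in $\ln n$. We work with constant conditional covariances and a fixed number of signals with fixed nonzero net effects. For a wide class of tail bounds, a single formula gives a sequence $L_T$ below which OCMT succeeds with a suitable critical value. Above it every scale-invariant rule can fail, if noise variables are required only to be conditionally uncorrelated with the signals. These rules include best subset selection, rank methods, and the Lasso or boosting on standardised regressors.

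The Gaussian case illustrates the result. We construct stationary noise variables that are exactly $N(0,1)$ at every date. Each has conditional mean zero and conditional variance one, given its own past and the entire paths of all other variables. Yet among $\exp\{(1+\varepsilon)\sqrt T\}$ of them, many are exact multiples of the signal throughout the sample.

CKP's main theorems also assume that noise variables are fully independent of the signals. Under that assumption, and for tail exponents $s\ge1$, we show that their critical value function remains usable up to the same $L_T$ and can fail beyond it.

Both limits come from the denominator of the $t$-ratio. A conditional variance can be supplied entirely by large values that never occur in the sample. Offsetting a moment by a rare value is the device of Bahadur and Savage (1956), and exploiting marginal bounds on rare events is the idea behind the martingale examples above. The further step here is to iterate. The longer a series stays quiet, the rarer its history becomes and the larger the values that the tail bound permits, so each further quiet period costs less probability. We show that this mechanism is optimal.

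Section 2 sets out the problem and defines $L_T$. Section 3 describes the procedure and the assumptions. Section 4 gives the results and Section 5 concludes. Proofs are in the Appendix.

## 2 The Variable Selection Problem

The target variable is generated by

$$y_t=\mu+\sum_{i=1}^k\beta_ix_{it}+u_t,\qquad t=1,\dots,T,\tag{1}$$

and the $k\ge1$ signals are among $n$ observed covariates. The net effect of covariate $i$ is $\theta_i=\sum_{j\le k}\beta_j\sigma_{ij}$, where $\sigma_{ij}=\operatorname{cov}(x_{it},x_{jt})$. A covariate with $i>k$ is a *noise variable* if $\theta_i=0$, and a *pseudo-signal* otherwise. Let $\mathcal A_0$ be the event that a pseudo-true model is selected, that is, all the signals and no noise variable.

A selection rule $\hat S$, possibly randomised, is *scale invariant* if it is unchanged when each covariate is multiplied by its own positive constant.

Tails are measured against a reference law $F$ with unit variance and a bounded, continuous, positive, even density. Let $\xi\sim F$ and $\bar F(\alpha)=\Pr(|\xi|>\alpha)$. Throughout we assume that, for some $q_0>2$ and $s_0<\infty$,

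$$\exp(-\alpha^{s_0})\le\bar F(\alpha)\le\alpha^{-q_0}\quad\text{for all large }\alpha.\tag{2}$$

The function

$$R(b)=E(\xi^2-b)_+=\int_b^\infty\bar F(\sqrt z)\,dz,\qquad b\ge0,$$

decreases continuously and strictly from one to zero. Define $B(\tau)$ by $R(B(\tau))=e^{-\tau}$ for $\tau\ge0$, and put $B(\tau)=0$ for $\tau<0$. The sequence $L_T$ is defined by

$$H(L_T)=T,\qquad\text{where }H(\tau)=\int_0^\tau B(z)\,dz.\tag{3}$$

The function $H$ is convex and $H(0)=0$. For large $\tau$, (2) gives $\tau^{2/s_0}-1\le B(\tau)\le Ce^{2\tau/(q_0-2)}$. Hence, for large $T$,

$$c\ln T\le L_T\le T^{1-c}.\tag{4}$$

We say that $F$ is of *exponential type* with exponent $s>0$ if $-\ln\bar F(\alpha)\sim C_1\alpha^s$. In that case $B(\tau)\sim(\tau/C_1)^{2/s}$. For tail index $q>2$ we have $\ln B(\tau)\sim\tau/(q/2-1)$. Solving (3) gives the following values.

| Tails | $-\ln\bar F(\alpha)\sim$ | $L_T\sim$ |
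|---|---|---|
| Gaussian | $\alpha^2/2$ | $\sqrt T$ |
| Exponential type | $C_1\alpha^s$ | $C_1^{2/(s+2)}\{(1+2/s)T\}^{s/(s+2)}$ |
| Tail index $q$ | $q\ln\alpha$ | $(q/2-1)\ln T$ |

**Notation.** Limits are taken as $T\to\infty$ with $n=n_T\to\infty$. The positive constants $c$ and $C$ may change from line to line. Bold letters denote vectors of $T$ observations, $\|\cdot\|$ is the Euclidean norm, and $M$ is the matrix that subtracts the sample mean. "With high probability" means with probability tending to one.

## 3 The Multiple Testing Approach

Let $r_i$ be the sample correlation of $\mathbf x_i$ and $\mathbf y$, taken to be zero if either is constant. The $t$-ratio used by CKP is

$$t_i=\sqrt T\,r_i/\sqrt{1-r_i^2}.$$

OCMT selects the covariates for which $|t_i|$ exceeds a critical value. CKP use

$$c_p(n)=\Phi^{-1}\Big(1-\frac p{2n^\delta}\Big)\sim\sqrt{2\delta\ln n},\qquad0<p<1,\ \delta>0.\tag{5}$$

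Let $\mathcal F_t$ be generated by all covariates and errors up to date $t$. We use the following assumptions.

**Assumption 1** *The error process is a martingale difference with respect to its own past and is independent of the covariates. Also, $\sup_tE|u_t|^\nu\le C$ for some $\nu>2$.*

**Assumption 2** *For all $i,j,t$, $E(x_{it}\mid\mathcal F_{t-1})=0$ and $E(x_{it}x_{jt}\mid\mathcal F_{t-1})=\sigma_{ij}$, with $\sigma_{ii}=1$. The number of signals, their coefficients and their covariance matrix are fixed, and $\theta_i\ne0$ for $i\le k$.*

**Assumption 3** *For some $C_0\ge1$, $\Pr(|x_{it}|>\alpha)\le C_0\bar F(\alpha)$ for all $i$, $t$ and $\alpha>0$.*

**Assumption 4** *The noise variables, as processes, are independent of the signals.*

**Remark 1** These are CKP's conditions, with time-invariant covariances and a general tail bound. Their tail condition corresponds to $F$ of exponential type. For a scale-invariant rule, $\sigma_{ii}=1$ is only a normalisation. We do not restrict the number of pseudo-signals, and we impose Assumption 4 only where stated.

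## 4 Theoretical Results

Two lemmas in the Appendix drive the results. Lemma 1 bounds the probability that the sample second moment of a covariate collapses. Lemma 5 attains this bound with a process that follows any prescribed path during the collapse.

### 4.1 The attainable false positive rate

**Theorem 1** *Let Assumptions 1–3 hold, and apply OCMT with critical value $\sqrt T/\ln T$. For every $\varepsilon\in(0,1)$, with high probability it selects all the signals and at most $ne^{-(1-\varepsilon)L_T}$ noise variables. In particular, $\Pr(\mathcal A_0)\to1$ if $\ln n\le(1-\varepsilon)L_T$.*

**Proof.** See Appendix A.1.1. ∎

### 4.2 A lower bound for all scale-invariant rules

**Theorem 2** *There is a stationary ergodic process $(u_t,x_{1t},x_{2t},\dots)$, not depending on $n$ or $T$, for which the model $y_t=x_{1t}+u_t$ has the following properties.*

*(a) Assumptions 1–3 hold, the covariance matrix of the covariates is the identity, and $x_{1t}$ and $u_t$ are i.i.d. with law $F$. If $F$ is of exponential type, every $x_{it}$ has law $F$.*

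*(b) Each noise variable has conditional mean zero and conditional variance one, given its own past and the entire paths of $y$ and of the other covariates.*

*(c) Let $\ln n\ge(1+\varepsilon)L_T$ for some $\varepsilon>0$. Present the first $n$ covariates in uniformly random order, and let $I$ be the position of the signal. Then every sequence of scale-invariant rules satisfies*

$$\Pr\big(I\in\hat S,\ |\hat S|\le ne^{-(1+\varepsilon)L_T}\big)\to0.\tag{6}$$

*In particular, $\Pr(\mathcal A_0)\to0$.*

*(d) In the setting of (c), take any sequence of rules, scale invariant or not. There are positive constants $d_{1,T},\dots,d_{n,T}$ such that (6) holds when the column in position $i$ is multiplied by $d_{i,T}$.*

**Proof.** See Appendix A.1.2. ∎

**Remark 2** Beyond the limit, Theorems 1 and 2 identify the best false positive rate that a scale-invariant rule can guarantee while retaining the signals. It is $\exp\{-(1+o(1))L_T\}$, and testing one covariate at a time attains it. By part (d), the same limit applies to all rules when the units are unrestricted.

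**Remark 3** The bound also matters when $n$ is of order $T^\kappa$. Under Assumptions 1–3 with tail index $q>2$, consistent scale-invariant selection is possible if $q>2+2\kappa$ and impossible in general if $q<2+2\kappa$. To cover every $\kappa$, no finite tail index suffices, whatever robust statistic is used.

**Remark 4** In their Section 4.7, CKP also consider deterministic signals. For such a signal, for example a trend or a break dummy, full independence does not remove the limit. Apply Lemma 5 with $z_{\ell,a,t}=x_{1t}/\max_{1\le j\le T}|x_{1j}|$ for $1\le t\le T$, and zero otherwise. The noise variables are then independent of each other and of $y$, and the proof of (6) is unchanged.

### 4.3 Three conditions that remove the limit

**Theorem 3** *Let Assumptions 1–3 hold, and let $\ln n=O(T^\gamma)$ for some $\gamma<1$. OCMT with critical value $\sqrt T/\ln T$ satisfies $\Pr(\mathcal A_0)\to1$ in each of the following cases:*

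*(i) each noise variable is serially independent;*

*(ii) the units are known, and covariates with $\|\mathbf x_i\|^2<T/2$ are discarded first;*

*(iii) Assumption 4 holds.*

**Proof.** See Appendix A.1.3. ∎

**Remark 5** Case (i) measures the cost of replacing serial independence by martingale differences. With tail index $q$, the admissible number of covariates falls from $\exp(T^\gamma)$, for every $\gamma<1$, to $T^{q/2-1+o(1)}$.

### 4.4 The range of the original critical value function

We now return to the setting of CKP's Theorem 4, with independent noise variables and the critical values (5).

**Theorem 4** *Let Assumptions 1–4 hold, with $F$ of exponential type with exponent $s\ge1$. Suppose that $\sup_tE\exp(c|u_t|)\le C$, and apply OCMT with critical value (5).*

*(a) If $\ln n=o(L_T)$, then $\Pr(\mathcal A_0)\to1$ for every $\delta>1$.*

*(b) If $\ln n\le(1-\varepsilon)L_T$ for some $\varepsilon>0$, the largest absolute $t$-ratio of a noise variable is $O_p(\sqrt{\ln n})$, and*

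$$\lim_{\delta\to\infty}\liminf_{T\to\infty}\Pr(\mathcal A_0)=1.$$

**Proof.** See Appendix A.1.4. ∎

**Theorem 5** *Let $F$ be of exponential type. There is a stationary ergodic design satisfying Assumptions 1–4, with $y_t=x_{1t}+u_t$, in which the error and the covariates are mutually independent processes with marginal law $F$, and for which*

$$\max_{2\le i\le n}|t_i|\big/\sqrt{\ln n}\to_p\infty$$

*whenever $(1+\varepsilon)L_T\le\ln n=o(T)$ for some $\varepsilon>0$. In this range, OCMT with critical value (5) has $\Pr(\mathcal A_0)\to0$ for every fixed $p$ and $\delta$.*

**Proof.** See Appendix A.1.5. ∎

**Remark 6** The failure extends to iterated OCMT, which never removes a selected variable. With i.i.d. normal noise variables, the $t$-ratios would have a rescaled Student distribution, and every $\delta>1$ would work for $\ln n=o(T)$. With the same marginal law and the same first two conditional moments, the limit is $\ln n\sim\sqrt T$.

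## 5 Conclusion

Under Assumptions 1–3, a scale-invariant rule can screen $\exp\{(1+o(1))L_T\}$ covariates and, in the worst case, no more. OCMT attains this limit with a larger critical value. Under the independence and tail conditions of Theorem 4, the same number marks the end of the range of the original critical values.

The results are asymptotic and sharp to first order in $\ln n$. We have not determined the smallest adequate $\delta$ when $\ln n$ is a fixed fraction of $L_T$, or the range of (5) when $s<1$. The positive results do not cover signals whose net effects are zero or tend to zero.

## A Appendix

We take $2<\nu<\min(q_0,4)$ without loss of generality, so that covariates and errors have uniformly bounded moments of order $\nu$. We repeatedly use the Azuma–Hoeffding inequality: martingale differences with $|Z_t|\le b_t$ satisfy

$$\Pr\Big(\sum_tZ_t\ge\zeta\Big)\le\exp\Big(-\zeta^2\Big/2\sum_tb_t^2\Big),\qquad\zeta>0.$$

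### A.1 Proofs of theorems

#### A.1.1 Proof of Theorem 1

The signals are selected with high probability, by Lemma 2. Put $\eta=(\varepsilon/6)^2$. On the event $\mathcal G$ of Lemma 3, noise variable $i$ is selected only if $\|\mathbf x_i\|^2<\eta T$ or $\mathcal D_i$ occurs. By Lemma 1(i) and (4), these two events have probability $O(e^{-(1-\varepsilon/2)L_T})$, uniformly in $i$. Markov's inequality gives the first claim.

For the second claim, apply the first with $\varepsilon/2$. The bound on the number of selected noise variables is then less than one. ∎

#### A.1.2 Proof of Theorem 2

Let $(x_{1t})$ and $(u_t)$ be independent i.i.d. sequences with law $F$. Writing $F(\cdot)$ for the distribution function, set

$$z_{\ell,a,t}=\begin{cases}x_{1t}/\ell,&|x_{1t}|\le\ell,\\F(x_{1t}),&|x_{1t}|>\ell.\end{cases}$$

This variable lies in $[-1,1]$ and has a density bounded by $C\ell$. Build each noise variable from this array by Lemma 5, using independent auxiliary randomness. Use part (iv) of that lemma if $F$ is of exponential type.

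*Parts (a) and (b).* Given $(x_{1t})$ and $(u_t)$, the noise processes are independent. Lemma 5(i) therefore gives (b), and (b) implies that all conditional covariances between distinct covariates vanish. Since $z_{\ell,a,t}$ depends only on $x_{1t}$, the variable $x_{1t}$ is independent of $\mathcal F_{t-1}$. Together with Lemma 5(ii) and (iv), this proves (a). The system is a shift-equivariant function of independent stationary mixing processes, so it is stationary and ergodic.

*Part (c).* Let $\mathcal K$ be the set of positions whose column is a positive multiple of the signal column. Let $\ell$ be the power of two in $[2T,4T)$. With probability at least $1-T/\ell^2$, we have $\max_{t\le T}|x_{1t}|\le\ell$. In that case every noise variable for which $\bigcup_b\mathcal E_b$ occurs equals $(h_\ell/\ell)\mathbf x_1$.

The number of noise variables for which this event occurs is binomial, with mean at least $(n-1)e^{-(1+o(1))L_T}$. Put $m=ne^{-(1+\varepsilon)L_T}\ge1$. The mean divided by $m$ diverges, so $|\mathcal K|/m\to_p\infty$.

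A scale-invariant rule depends on the data only through $W$, which consists of $\mathbf y$ and the columns normalised to unit length, in the order presented. Condition on the unpermuted data and on $W$. This determines $\mathcal K$. The permutation is uniform over those that produce $W$, and rearranging the positions in $\mathcal K$ leaves $W$ unchanged. Hence $I$ is conditionally uniform on $\mathcal K$ and conditionally independent of $\hat S$. It follows that

$$\Pr(I\in\hat S,\ |\hat S|\le m)\le E\min(1,m/|\mathcal K|)\to0.$$

*Part (d).* We use the Hunt–Stein averaging argument. Let $\ln d_i$ be i.i.d. uniform on $[-A,A]$, and index the columns by position. Applying the given rule to the columns $d_i\mathbf x_i/\|\mathbf x_i\|$ defines a randomised scale-invariant rule, which satisfies (6).

Given the data, the law of these columns differs from that of the columns $d_i\mathbf x_i$ by at most $\sum_i\big|\ln\|\mathbf x_i\|\big|/(2A)$ in total variation. This tends to zero in probability if $A=A_T$ grows fast enough. Thus (6) holds on average over $(d_i)$, and hence for some choice of $(d_i)$. ∎

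#### A.1.3 Proof of Theorem 3

By Lemma 2, with high probability the signals are significant and satisfy $\|\mathbf x_i\|^2\ge T/2$. Case (ii) then follows from Lemma 3 and a union bound.

In case (i), choose $b$ with $C_0R(b)\le1/2$, so that $E\min(x_{it}^2,b)\ge1/2$. Hoeffding's inequality gives $\Pr(\|\mathbf x_i\|^2<T/4)\le e^{-cT}$ for each noise variable, and Lemma 3 applies again.

In case (iii), $v_t=y_t-\mu$ is a martingale difference with respect to its own filtration $\mathcal Y_t$. Let $K=(\ln T)^{5/(\nu-2)}$ and

$$\tilde v_t=v_t1\{|v_t|\le K\}-E\big(v_t1\{|v_t|\le K\}\mid\mathcal Y_{t-1}\big).$$

Then $E\|\mathbf v-\tilde{\mathbf v}\|^2\le CTK^{2-\nu}$, so $\|\mathbf v-\tilde{\mathbf v}\|\le\sqrt T/\ln^2T$ with high probability.

For a non-constant noise column, put $\mathbf a_i=M\mathbf x_i/\|M\mathbf x_i\|$. Since $\mathbf x_i$ is independent of $y$, we may condition on it and apply Azuma–Hoeffding:

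$$\Pr\big(|\mathbf a_i'\tilde{\mathbf v}|>\sqrt T/\ln^2T\big)\le2\exp\{-T/(8K^2\ln^4T)\}.$$

Now $r_i=\mathbf a_i'\mathbf v/\|M\mathbf y\|$. A union bound and Lemma 2 show that, with high probability, $|r_i|\le C/\ln^2T$ for every noise variable. None is then selected. ∎

#### A.1.4 Proof of Theorem 4

Since $c_p(n)=o(\sqrt T)$, Lemma 2 deals with the signals. Below, $i$ ranges over the noise variables.

Put $D=\{3\ln(nT)/C_1\}^{1/s}$. Both $\bar F(D)$ and $R(D^2)$ equal $(nT)^{-3+o(1)}$, so $\max_{i,t}|x_{it}|\le D$ with high probability. Moreover,

$$D^2\ln(nT)/T=O\big(\{\ln(nT)/L_T\}^{1+2/s}\big),\tag{A.1}$$

which is $o(1)$ in case (a) and $O(1)$ in case (b).

*The numerators.* Let $\mathbf e=M\mathbf y$ and $V(\omega)=\sum_te_t^2\exp(\omega|e_t|)$. As $s\ge1$, the variables $y_t-\mu$ have a uniformly bounded exponential moment. For some $\omega_0>0$ it follows that

$$\sum_t(1+|e_t|^3)\exp(\omega_0|e_t|)=O_p(T).$$

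Hence $V(\omega_0)=O_p(T)$. By Lemma 2, we also have $V(\omega)=(1+o_p(1))\|\mathbf e\|^2$ whenever $\omega=o_p(1)$.

Condition on $\mathbf y$. By Assumption 4, given also the past of covariate $i$, the variable $\min(x_{it}e_t,D|e_t|)$ has mean at most zero and second moment at most $e_t^2$. For $z\le b$ and $b\ge0$ we have $e^z\le1+z+z^2e^b/2$. Chernoff's bound, applied to both signs, gives for $\lambda,\zeta>0$

$$\Pr\big(|\mathbf x_i'\mathbf e|>\zeta,\ \max_t|x_{it}|\le D\mid\mathbf y\big)\le2\exp\{-\lambda\zeta+\lambda^2V(\lambda D)/2\}.\tag{A.2}$$

Take $\lambda=c\sqrt{\ln n/T}$, with $c$ small enough that $\lambda D\le\omega_0$, and $\zeta=A\sqrt{T\ln n}$ with $A$ large. A union bound gives

$$\max_i|\mathbf x_i'\mathbf e|=O_p(\sqrt{T\ln n}).$$

The same argument with $e_t$ replaced by one shows that the sample means tend to zero uniformly. Thus $\|M\mathbf x_i\|^2=\|\mathbf x_i\|^2-o_p(T)$ uniformly in $i$.

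*Case (b).* Lemma 1(i) and a union bound give $\min_i\|\mathbf x_i\|^2\ge(\varepsilon/6)^2T$ with high probability. Hence $\max_i|r_i|=O_p(\sqrt{\ln n/T})=o_p(1)$, and both claims follow.

*Case (a).* Lemma 1(ii), with $b=D^2$, and (A.1) give $\min_i\|\mathbf x_i\|^2\ge(1-o_p(1))T$. Fix $\delta'\in(1,\delta)$, and in (A.2) take

$$\lambda=\sqrt{2\delta'\ln n}\,/\|\mathbf e\|,\qquad\zeta=\sqrt{2\delta'\ln n}\,\|\mathbf e\|.$$

Then $\lambda D=o_p(1)$, and the bound is $2n^{-\delta'+o_p(1)}$. Consequently $\max_i|t_i|\le(1+o_p(1))\sqrt{2\delta'\ln n}$, which is below $c_p(n)$ with high probability. ∎

#### A.1.5 Proof of Theorem 5

*The design.* Let $(x_{1t})$ be i.i.d. with law $F$. Let $|u_t|$ be the stationary chain that keeps its previous value with probability $1/2$ and is otherwise redrawn from the law of $|\xi|$. Give $u_t$ independent fair signs. Then $u_t$ is a martingale difference with law $F$.

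Independently for each noise variable, each power of two $\ell$ and each date $t$, draw a vector $\psi^{\ell,t}\in[0,1]^\ell$ as follows.

1. Choose $m'$ and $N'$ independently and uniformly from $\{1,\dots,\ell\}$.
2. Draw $N'$ blocks uniformly, with replacement, from the blocks $\{(j-1)m'+1,\dots,jm'\}$, $1\le j\le\ell/m'$. Call their union $\mathcal B$.
3. Set $\psi^{\ell,t}_a=(1\{a\in\mathcal B\}+V_a/\ell)/2$, with $V_a$ i.i.d. uniform on $[0,1]$.

Each coordinate has a density bounded by $2\ell$. Apply Lemma 5(iv) with $z_{\ell,a,t}=\psi_a^{\ell,t-a+1}$ and independent auxiliary randomness. The resulting processes are mutually independent, have marginal law $F$, and satisfy Assumptions 1–4. They are jointly stationary and ergodic, as in A.1.2.

*Favourable blocks.* Fix $\Gamma>3$ and an integer $m\ge1$ with $\bar F(\Gamma)\ge2^{-m}$. Call a block $\{(j-1)m+1,\dots,jm\}$ *favourable* if $u_t>\Gamma$ and $x_{1t}\ge0$ throughout it. Its probability satisfies

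$$\phi\ge\bar F(\Gamma)8^{-m}\ge16^{-m}.$$

By the ergodic theorem, with high probability the sample contains at least $\phi T/(2m)$ favourable blocks, $|\bar y|\le1$ and $\|M\mathbf y\|^2\le3T$. Condition on a realisation of the signal and the error with these properties.

Put $\varepsilon_1=\varepsilon/\{2(1+\varepsilon)\}$ and $N=\lfloor\varepsilon_1\ln n/(6m)\rfloor$. For large $T$ we have $1\le N\le\phi T/(4m)$. Let $\ell$ be the power of two in $[2T,4T)$.

Call a noise variable *successful* if $\mathcal E_1$ occurs and its vector $\psi^{\ell,1}$ has $m'=m$ and $N'=N$, with $N$ distinct favourable blocks inside the sample. Each draw finds a new favourable block with probability at least

$$\frac{\phi T/(4m)}{4T/m}=\frac\phi{16}\ge e^{-6m}.$$

Since $L_T\le(1-2\varepsilon_1)\ln n$ and $\ln T=o(L_T)$, the probability of success is at least

$$e^{-(1+o(1))L_T}\,\ell^{-2}e^{-6mN}\ge n^{-1+\varepsilon_1-o(1)}.$$

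Successes are conditionally independent, so with high probability there is at least one.

*Its $t$-ratio.* A successful column is a positive multiple of the vector $\mathbf w$ with entries $w_t=1\{t\in\mathcal B\}+V_t/\ell$. The second term contributes a vector of norm at most $T^{-1/2}$. Therefore

$$\mathbf w'M\mathbf y\ge mN(\Gamma-1)-\sqrt3\ge mN(\Gamma-3),\qquad\|M\mathbf w\|\le2\sqrt{mN}.$$

It follows that

$$t_i^2\ge Tr_i^2\ge\frac{(\Gamma-3)^2mN}{12}=(1+o(1))\frac{(\Gamma-3)^2\varepsilon_1}{72}\ln n.$$

The design does not depend on $\Gamma$, which may be taken arbitrarily large. ∎

### A.2 Lemmas

**Lemma 1** *Let $(x_t)$ be adapted, with $E(x_t^2\mid\mathcal F_{t-1})=1$ and $\Pr(|x_t|>\alpha)\le C_0\bar F(\alpha)$ for all $\alpha>0$. For all $T\ge1$, $\varepsilon\in(0,1)$ and $b>0$:*

*(i)* $\ \Pr(\|\mathbf x\|^2\le\varepsilon^2T)\le(C_0/\varepsilon)\exp\{-(1-3\varepsilon)L_T\}$;

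*(ii)* $\ \Pr(\|\mathbf x\|^2\le(1-2\varepsilon)T)\le C_0R(b)/\varepsilon+\exp\{-\varepsilon^2T/(2b)\}$.

**Proof.** Integrating the tail bound gives $E(x_t^2-b)_+\le C_0R(b)$.

(i) Put $\lambda=L_T/(\varepsilon T)$, $W_t=\exp(-\lambda\sum_{j=1}^tx_j^2)$ and $\pi_t=EW_t$. By concavity and the inequality $1-e^{-z}\ge z/(1+z)$,

$$1-e^{-\lambda w}\ge\frac{1-e^{-\lambda b}}b\min(w,b)\ge\frac{\min(w,b)}{b+1/\lambda},\qquad w\ge0.$$

Since $E(W_{t-1}x_t^2)=\pi_{t-1}$ and $W_{t-1}\le1$, for every $b>0$ we obtain

$$\pi_{t-1}-\pi_t\ge\frac{\pi_{t-1}-C_0R(b)}{b+1/\lambda}.$$

Let $\tau_t=\ln\{C_0/(\varepsilon\pi_t)\}>0$. Choose $b=B(\tau_{t-1})$, so that $C_0R(b)=\varepsilon\pi_{t-1}$. Then

$$\tau_t-\tau_{t-1}\ge1-\frac{\pi_t}{\pi_{t-1}}\ge\frac{1-\varepsilon}{B(\tau_{t-1})+1/\lambda}.$$

As $B$ is increasing, $\int_{\tau_{t-1}}^{\tau_t}\{B(z)+1/\lambda\}\,dz\ge1-\varepsilon$. Summing over $t$ gives

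$$H(\tau_T)+\tau_T/\lambda\ge(1-\varepsilon)T.$$

If $\tau_T\le L_T$, convexity of $H$ bounds the left side by $(1+\varepsilon)T\tau_T/L_T$. In every case, therefore, $\tau_T\ge(1-2\varepsilon)L_T$. Markov's inequality now gives

$$\Pr(\|\mathbf x\|^2\le\varepsilon^2T)\le e^{\lambda\varepsilon^2T}\pi_T=(C_0/\varepsilon)e^{\varepsilon L_T-\tau_T},$$

which proves (i).

(ii) Let $w_t=\min(x_t^2,b)$ and $m_t=E(w_t\mid\mathcal F_{t-1})\le1$. Markov's inequality gives

$$\Pr\Big(\sum_t(1-m_t)\ge\varepsilon T\Big)\le C_0R(b)/\varepsilon.$$

Also $E(w_t^2\mid\mathcal F_{t-1})\le b$, so $E(e^{-\lambda w_t}\mid\mathcal F_{t-1})\le\exp(-\lambda m_t+\lambda^2b/2)$ for every $\lambda>0$. Taking $\lambda=\varepsilon/b$ yields

$$\Pr\Big(\sum_t(m_t-w_t)\ge\varepsilon T\Big)\le\exp\{-\varepsilon^2T/(2b)\}.$$

Adding the two bounds proves (ii). ∎

**Lemma 2** *Under Assumptions 1–3, $\bar y-\mu=o_p(1)$, and $\|M\mathbf y\|^2\ge cT$ with high probability. For each signal, $\|\mathbf x_i\|^2/T\to_p1$ and $\Pr(|t_i|>c_T)\to1$ whenever $c_T=o(\sqrt T)$.*

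**Proof.** For $i,j\le k$, the sequences $x_{it}$, $u_t$, $x_{it}u_t$ and $x_{it}x_{jt}-\sigma_{ij}$ are martingale differences bounded in $L^{\nu/2}$. The von Bahr–Esseen inequality, $E|\sum_tZ_t|^{\nu/2}\le2\sum_tE|Z_t|^{\nu/2}$, shows that their sample means tend to zero in probability.

Hence $\mathbf x_i'M\mathbf y/T\to_p\theta_i$, and both $\|\mathbf x_i\|^2/T$ and $\|M\mathbf x_i\|^2/T$ tend to one in probability. With $\Sigma$ the covariance matrix of the signals,

$$\beta'\Sigma\beta-o_p(1)\le\|M\mathbf y\|^2/T=O_p(1).$$

Here $\beta'\Sigma\beta>0$, because $\Sigma\beta\ne0$. Finally, $1/|r_i|=O_p(1)$ and $|t_i|\ge\sqrt T|r_i|$. ∎

**Lemma 3** *Let Assumptions 1–3 hold and fix $\eta>0$. There are an event $\mathcal G$ with $\Pr(\mathcal G)\to1$, and events $\mathcal D_i$ with $\Pr(\mathcal D_i)\le\exp\{-T/(\ln T)^C\}$, such that the following holds for large $T$, uniformly over the noise variables. On $\mathcal G\setminus\mathcal D_i$, if $\|\mathbf x_i\|^2\ge\eta T$, then $|t_i|<\sqrt T/\ln T$.*

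**Proof.** Drop the index $i$. Let $v_t$ be either $y_t-\mu$ or the constant one. In both cases $E(x_tv_t\mid\mathcal F_{t-1})=0$. Let $\mathcal G$ be the event that $|\bar y-\mu|\le1$, that $\|M\mathbf y\|^2\ge cT$, and that

$$\sum_t\{|v_t|^\nu+E(|v_t|^\nu\mid\mathcal F_{t-1})\}\le T\ln T$$

for both choices of $v$. By Lemma 2 and Markov's inequality, $\Pr(\mathcal G)\to1$.

Let $K$ be a power of $\ln T$ large enough that $K^{-1}+K^{1-\nu/2}\ln T\le(\ln T)^{-4}$. Put $I_t=1\{|x_t|\le K,\ v_t^2\le K\}$. Then

$$v_t^2(1-I_t)\le K1\{|x_t|>K\}+K^{1-\nu/2}|v_t|^\nu,\tag{A.3}$$

and $\Pr(|x_t|>K\mid\mathcal F_{t-1})\le K^{-2}$. By Azuma–Hoeffding, outside an event $\mathcal D_i$ of the stated probability,

$$\#\{t:|x_t|>K\}\le\frac{2T}{K^2},\qquad\Big|\sum_t\{x_tv_tI_t-E(x_tv_tI_t\mid\mathcal F_{t-1})\}\Big|\le\frac T{\ln^2T}.$$

On $\mathcal G\setminus\mathcal D_i$, the Cauchy–Schwarz inequality and (A.3) give

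$$\Big|\sum_tE(x_tv_tI_t\mid\mathcal F_{t-1})\Big|=\Big|\sum_tE\{x_tv_t(1-I_t)\mid\mathcal F_{t-1}\}\Big|\le\frac T{\ln^2T}$$

and

$$\Big|\sum_tx_tv_t(1-I_t)\Big|\le\frac{\|\mathbf x\|\sqrt{2T}}{\ln^2T}.$$

If $\|\mathbf x\|^2\ge\eta T$, it follows that $|\mathbf x'\mathbf v|\le C\|\mathbf x\|\sqrt T/\ln^2T$. The choice $v_t=1$ shows that $\|M\mathbf x\|\ge\|\mathbf x\|/2$ for large $T$. The two choices together give $|\mathbf x'M\mathbf y|\le C\|\mathbf x\|\sqrt T/\ln^2T$. Hence $|r_i|\le C/\ln^2T$, which proves the claim. ∎

For the construction, put $G(D)=E(\xi^21\{|\xi|>D\})$. Define $D_1=2$ and, for $a\ge1$,

$$g_a=G(D_a),\qquad h_a=\frac{\bar F(D_a)}{g_a},\qquad G(D_{a+1})=g_a(1-h_a).\tag{A.4}$$

Thus $1/h_a=E(\xi^2\mid|\xi|>D_a)\ge D_a^2$. The thresholds $D_a$ increase, and the numbers $h_a\le1/4$ decrease.

**Lemma 4** *If $a=a_T\le(1+o(1))T$, then $g_a\ge\exp\{-(1+o(1))L_T\}$. If $F$ is of exponential type, then $h_a\ge1/a$ for large $a$.*

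**Proof.** Since $g_a-g_{a+1}=\bar F(D_a)$ is summable, $D_a\to\infty$. Put $\tau_a=\ln(1/g_a)$. As $R(D_a^2)\le g_a$, we have $B(\tau_a)\le D_a^2$. Also,

$$\tau_{a+1}-\tau_a\le\frac{h_a}{1-h_a}\le\frac1{D_a^2-1}\le1.$$

Therefore

$$H(\tau_{a+1}-1)-H(\tau_a-1)\le\frac{B(\tau_a)}{D_a^2-1}\le\frac{D_a^2}{D_a^2-1}\to1.$$

Summing gives $H(\tau_a-1)\le(1+o(1))T$ for $a\le(1+o(1))T$. By convexity, $\tau_a\le1+(1+o(1))L_T$.

If $F$ is of exponential type, then $-\ln G(D)\sim C_1D^s$. The first part then gives $D_a^2=O(a^{2/(s+2)})=o(a)$. Moreover, $G(D)\le4D^2\bar F(D)+G(2D)$ and $G(2D)=o(\bar F(D))$. Hence $1/h_a\le5D_a^2\le a$ for large $a$. ∎

**Lemma 5** *Let $z=(z_{\ell,a,t})$ be a random array with values in $[-1,1]$, indexed by powers of two $\ell$, by $1\le a\le\ell$ and by $t\in\mathbb Z$. There is a process $(x_t)$, given by a shift-equivariant function of $z$ and of an independent stationary mixing process, with the following properties.*

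*(i) Given $z$ and its own past, $x_t$ has mean zero and variance one.*

*(ii) $\Pr(|x_t|>\alpha)\le C_0\bar F(\alpha)$ for all $\alpha>0$, where $C_0$ depends only on $F$.*

*(iii) For large $T$, let $\ell$ be the power of two in $[2T,4T)$. There are events $\mathcal E_1,\dots,\mathcal E_T$, determined by the auxiliary process, such that on $\mathcal E_b$*

$$x_t=h_\ell\,z_{\ell,b+t-1,t},\qquad t=1,\dots,T,$$

*and $\Pr(\bigcup_b\mathcal E_b)\ge\exp\{-(1+o(1))L_T\}$.*

*(iv) Suppose that $F$ is of exponential type, that $z$ is stationary in $t$, and that $z_{\ell,a,t}$ has a density bounded by $C\ell$. Then the process can be chosen so that, in addition, $x_t$ has law $F$ and $\Pr(\mathcal E_1)\ge\exp\{-(1+o(1))L_T\}$.*

**Proof.** Use only the lengths $\ell=2^j$ with $j\ge j_0$. Take weights $w_\ell=1/(j^2\ell)$ in general, and $w_\ell=\ell^{-4}$ for part (iv). Choose $j_0$ so that $\sum_\ell\ell w_\ell\le1/4$.

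*The hidden state.* Let $(S_t)$ be a Markov chain on a ground state $0$ and the pairs $(\ell,a)$, $1\le a\le\ell$. The pair $(\ell,a)$ represents age $a$ in a quiet spell of planned length $\ell$. The transition from $S_t$ is driven by a fresh uniform variable $U_t$. Put $\pi_0=1-\sum_{\ell,a}w_\ell g_a\ge3/4$.

- From $(\ell,a)$, move to $(\ell,a+1)$ if $a<\ell$ and $U_t>h_a$. Otherwise move to $0$.
- From $0$, move to $(\ell,1)$ with probability $w_\ell g_1/\pi_0$. Otherwise remain at $0$.

The chain is irreducible and aperiodic. By (A.4), its stationary probabilities are $\pi_0$ and $\pi(\ell,a)=w_\ell g_a$. Take its stationary version, independent of $z$.

*The observations.* In state $0$, draw $x_t$ independently from a law $F_0$ with mean zero and variance one, specified below. In state $(\ell,a)$, put

$$\chi=h_\ell z_{\ell,a,t},\qquad\rho=\frac{1-\chi^2}{1/h_a-\chi^2}.$$

Since $|\chi|\le h_a\le1/4$, we have $3h_a/4\le\rho\le h_a$. If $U_t>\rho$, set $x_t=\chi$. Otherwise set $x_t=\pm J$, where $J$ is an independent draw of $|\xi|$ given $|\xi|>D_a$, and the sign is drawn independently of $J$ with mean

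$$-\frac{(1-\rho)\chi}{\rho\,EJ}.$$

This number lies in $[-1,1]$ because $EJ\ge2$. The conditional mean of $x_t$ is zero, and its conditional second moment is $(1-\rho)\chi^2+\rho/h_a=1$. This proves (i).

*The marginal law.* The law of $x_t$ is $\pi_0F_0+Q_1+Q_2$, where $Q_1$ comes from the quiet values $\chi$ and $Q_2$ from the values $\pm J$. Since $g_ah_a=\bar F(D_a)$, we have, as measures,

$$Q_2\le\sum_{\ell,a}w_\ell g_ah_a\,\frac{2F}{\bar F(D_a)}=2\sum_\ell\ell w_\ell\,F\le F/2.$$

The measure $Q_1$ is supported on $[-1/4,1/4]$. Taking $F_0=F$ therefore proves (ii), with $C_0=\max\{3/2,\,1/\bar F(1/4)\}$.

Under the conditions of (iv), Lemma 4 bounds the density of $\chi$ by $C\ell^2$. The density of $Q_1$ is then at most $C\sum_\ell\ell^3w_\ell$, so $Q_1\le F/2$ if $j_0$ is large enough. In this case set

$$F_0=(F-Q_1-Q_2)/\pi_0.$$

The measure $Q_1+Q_2$ has mass $1-\pi_0$, first moment zero and second moment $1-\pi_0$. Thus $F_0$ is a probability law with mean zero and variance one, and $x_t$ has law $F$.

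*Long spells.* Define

$$\mathcal E_b=\{S_1=(\ell,b),\ U_t>h_{b+t-1}\text{ for }t=1,\dots,T\}.$$

As $\rho\le h_a$, all $T$ observations are quiet on this event. The events are disjoint, and $\Pr(\mathcal E_b)=w_\ell g_{b+T}$.

With the general weights, sum over $b\le T/\ln T$. By Lemma 4, the total is at least $c(\ln T)^{-3}e^{-(1+o(1))L_T}$. By (4), this proves (iii). With the weights of (iv), $\ln(1/w_\ell)=O(\ln T)=o(L_T)$, so $\mathcal E_1$ alone suffices. ∎
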